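# Streaming Ranked Pairs via a Fixed Tiebreaking Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of a stream of votes must Ranked Pairs see before it can commit to the start of its ordering? Ramseyer and Goel proved that $n$ replicas can use this voting method to order an unbounded stream of transactions. Their algorithm never retracts its output. With $f$ faulty replicas, it is $(\gamma,\frac fn)$-minimal-batch-order-fair for all $\frac12<\gamma\le 1$ at once. If every replica eventually votes on every transaction, then every transaction is output, and if all replicas vote within time $\Delta$, the delay is at most $(n+1)\Delta$.

We give a simpler proof of this theorem, with the same bounds. The original argument modifies Ranked Pairs to track undecided edges and to build a tiebreaking rule as it goes. We show that ordinary Ranked Pairs suffices when ties are broken by the vote of one fixed, possibly faulty, replica. A single induction identifies an initial segment of its ordering that later votes cannot change. The same argument recovers the known tradeoff between delay and fairness.

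## 1 Introduction

The replicas of a state machine must execute transactions in one common order, although each may receive them in a different order. Order-fair protocols [1, 2, 3] ask the replicas to report what they saw and then aggregate the reports. Ramseyer and Goel [7] treat this task as an election with an unending stream of candidates, whose result must be published as an append-only log.

Their main theorem is that the Ranked Pairs method of Tideman [8] can be run in this setting, and that it satisfies a strong notion of fairness. The fairness follows quickly from the definition of the method. The difficulty is to commit to an output at all. Ranked Pairs decides pairs of transactions greedily, so one decision can depend on a second, the second on a third, and so on into the part of the stream that nobody has seen. Under a bad tiebreaking rule, their preliminary algorithm never outputs anything [7, Appendix I].

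The proof in [7] tracks this uncertainty explicitly. It adds a vertex that represents the future, and it labels an edge *indeterminate* when the edge cannot yet be decided. It postpones such edges within their weight class and carries the resulting decisions from one invocation to the next. Liveness then comes from an analysis of chains of indeterminate edges.

Our observation is that a good fixed tiebreaking rule makes these devices unnecessary. Sort edges of equal weight by the position of their tails in the vote of replica 1. A dependency between two such edges then never moves the tail forward in that vote, so it needs no further lookahead. The lookahead needed for the remaining dependencies can be read off the votes before Ranked Pairs is run.

### 1.1 Our Results

Let $V_1$ be the set of transactions that appear in every vote. Let $V_{j+1}$ consist of the members of $V_j$ that are preceded, in every vote, only by members of $V_j$. The algorithm is as follows.

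> Run Ranked Pairs on $V_1$, breaking ties by the vote of replica 1. Output the shortest initial segment of the result that contains $V_{n+1}$.

We prove that this algorithm has the guarantees that make up the main result of [7] (Theorems 4.1, 5.10, 6.5 and 6.9 and Corollary 5.9 there). The terms are defined in §2–§5.

**Theorem 1.1.** *There is a deterministic polynomial-time ranking algorithm, whose only input is the current votes of the $n$ replicas, with the following properties.*

1. *Its output is an initial segment of the Ranked Pairs ordering of every completion of the votes, with ties broken as in Definition 4.1. If the votes are already complete, it outputs the whole ordering.*
2. *It is monotonic.*
3. *For any number $f$ of faulty replicas and every $\frac12<\gamma\le1$, its output is $(\gamma,\frac fn)$-minimal-batch-order-fair.*
4. *It is asymptotically live: if every replica eventually votes on every transaction, then every transaction is eventually output.*
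5. *If every replica votes on each transaction within time $\Delta$ after it is sent, then each transaction is output within time $(n+1)\Delta$ after it is sent.*

The core of the proof is Lemma 5.6, which compares two ordinary runs of Ranked Pairs at the first relevant edge where they differ. Parts 4 and 5 use only the definition of the sets $V_j$, and need no analysis of Ranked Pairs. No result from the literature is assumed.

For any integer $k\ge1$, rounding the edge weights changes the delay in part 5 to $(k+2)\Delta$ and the fairness parameters to $(\gamma,\frac fn+\frac1{2k})$. These bounds also match those of [7] (§6.3).

## 2 Preliminaries and System Model

We work in the model of [7]. Each of $n$ replicas receives transactions in some order, which is a finite or infinite sequence. At any finite time, it has reported a finite list.

**Definition 2.1 (Votes and Profiles).** A *vote* is a finite sequence of distinct transactions. A *profile* $\sigma=(\sigma_1,\dots,\sigma_n)$ has one vote per replica. A profile $\sigma'$ *extends* $\sigma$ if each $\sigma_i$ is an initial segment of $\sigma_i'$. We write $\sigma|S$ for the profile obtained by deleting all transactions outside the set $S$.

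**Definition 2.2 (Completion).** A profile is *complete* if all of its votes list the same set of transactions. A *completion* of $\sigma$ is a complete profile that extends $\sigma$.

Every profile has a completion, obtained by appending to each vote the transactions that it lacks. A completion may also contain transactions that appear nowhere in $\sigma$.

**Definition 2.3 (Ranking Algorithm).** A *ranking algorithm* $\mathcal A$ maps a profile $\sigma$ to an ordering $\mathcal A(\sigma)$ of some of the transactions in $\sigma$.

Votes change over time only by extension. An *honest* replica reports the transactions that it has received, in the order received. The other $f$ replicas are *faulty* and may report any order. The algorithm does not know $f$, and replica 1 need not be honest.

As in [7], the liveness statements need votes from all replicas, including faulty ones. A communication protocol can supply these by filling in votes for unresponsive replicas [7, Appendix L].

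## 3 Fair Ordering

Pairwise majorities can form cycles, so an ordering must sometimes overrule one. The fairness notion of [7, Definition 3.5] permits this only when the ordering follows a chain of pairs with nearly as much support.

**Definition 3.1 ($(\gamma,\delta)$-minimal-batch-order-fairness).** An ordering has this property if the following holds for all $x,y$ in it. Suppose that at least $\gamma n$ replicas received $x$ before $y$, while the ordering puts $y$ before $x$. Then there is a sequence $y=z_1,\dots,z_r=x$, increasing in the ordering, such that for each $i<r$ at least $(\gamma-2\delta)n$ replicas received $z_i$ before $z_{i+1}$.

## 4 Ranked Pairs with Fixed Tiebreaking

Fix a complete profile $\pi$. An *edge* is an ordered pair $(x,y)$ of distinct transactions, with *tail* $x$ and *head* $y$. Its *dissent* $d(x,y)$ is the number of votes that list $y$ before $x$. The weight of the edge, in the sense of [7], is $1-d(x,y)/n$.

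Set $m=n$. Outside of the fairness calculation, we use only the following property of $d$ and $m$. This will let §6.3 substitute other values for both.

> **(D)** The dissent $d(x,y)$ is a nonnegative integer that depends only on how each vote orders $x$ and $y$. It is zero exactly when every vote lists $x$ before $y$. Moreover, $d(x,y)+d(y,x)\le m$.

**Definition 4.1 (Ranked Pairs).** Scan the edges in order of increasing dissent. Break ties by the position of the tail in $\pi_1$, and then by the position of the head in $\pi_1$, earliest first. *Reject* $(x,y)$ if the edges accepted so far contain a path from $y$ to $x$, and *accept* it otherwise.

The accepted edges form an acyclic graph in which any two transactions are joined by a directed path. This graph therefore has a unique topological order, which we call $\mathrm{RP}(\pi)$. An edge is accepted exactly when it points forward in this order.

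**Lemma 4.2.**

- (a) *Every edge of dissent $0$ is accepted.*
- (b) *If $\mathrm{RP}(\pi)$ ranks $u$ before $x$, then some vote lists $u$ before $x$.*
- (c) *If $\mathrm{RP}(\pi)$ ranks $u$ immediately before $v$, then $2d(u,v)\le m$.*

*Proof.* (a) These edges are scanned first. They all point forward in $\pi_1$, so they contain no cycle.

(b) Otherwise $d(x,u)=0$, and $(x,u)$ is accepted by (a).

(c) The edge $(v,u)$ is rejected because of a path of previously accepted edges from $u$ to $v$. Nothing is ranked between $u$ and $v$, so this path is the single edge $(u,v)$. Hence $d(u,v)\le d(v,u)$, and (D) gives the bound. ∎

For completeness, we include the fairness argument of [7, Theorem 4.1].

**Theorem 4.3.** *Let $\sigma$ be the reported profile, with $f$ faulty replicas, and let $S$ be a set of transactions that appear in every vote. Every initial segment of $\mathrm{RP}(\sigma|S)$ is $(\gamma,\frac fn)$-minimal-batch-order-fair for every $\gamma$.*

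*Proof.* Suppose that at least $\gamma n$ replicas received $x$ before $y$, and that the segment puts $y$ before $x$. At least $\gamma n-f$ votes list $x$ before $y$. The edge $(x,y)$ was rejected, so there is a path of accepted edges from $y$ to $x$, each of dissent at most $d(x,y)$. Each edge of this path agrees with at least $\gamma n-f$ votes, of which at least $\gamma n-2f$ are honest. The path points forward and ends at $x$, so it lies in the segment. ∎

## 5 Ranked Pairs on a Stream

A streaming algorithm must stand by its past output, and it must make progress. Both requirements are from [7].

**Definition 5.1 (Monotonicity).** $\mathcal A$ is *monotonic* if $\mathcal A(\sigma)$ is an initial segment of $\mathcal A(\sigma')$ whenever $\sigma'$ extends $\sigma$.

**Definition 5.2 (Asymptotic Liveness).** Take any $n$ sequences, each of which lists the same countable set of transactions without repetition. Let $\sigma^N$ be the profile obtained by truncating each to at most $N$ entries. $\mathcal A$ is *asymptotically live* if, for all such sequences, every transaction in the set appears in $\mathcal A(\sigma^N)$ for some $N$.

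### 5.1 Settled Transactions

Call $u$ a *predecessor* of $x$ if some vote lists both transactions, with $u$ first.

**Definition 5.3 (Settled Sets).** For a profile $\sigma$, let $V_1(\sigma)$ be the set of transactions that appear in every vote. For $j\ge1$, let
$$V_{j+1}(\sigma)=\{x\in V_j(\sigma):\text{ every predecessor of $x$ lies in }V_j(\sigma)\}.$$

**Observation 5.4.** *If $\sigma'$ extends $\sigma$, then each member of $V_1(\sigma)$ has the same predecessors in both profiles, and $V_j(\sigma)\subseteq V_j(\sigma')$ for all $j$.*

*Proof.* Appending to a vote that contains $x$ puts nothing new before $x$. The inclusions follow by induction on $j$. ∎

### 5.2 Safe Decisions Are Final

Fix a profile $\sigma$ and a completion $\pi$, and write $V_j=V_j(\sigma)$. We compare two runs of Ranked Pairs: the *full run* on $\pi$, and the *partial run* on $\sigma|V_1=\pi|V_1$. The edges within $V_1$ have the same dissents in both runs and are scanned in the same relative order. Lemma 4.2(b) and Observation 5.4 give, for $j\ge1$:

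> **(∗)** In either run, every transaction ranked before a member of $V_{j+1}$ lies in $V_j$.

**Definition 5.5 (Safe Edge).** An edge $(x,y)$ of the full run, with dissent $d$, is *safe* if $y\in V_1$ and one of the following holds:

- $d=0$;
- $d\ge1$, and $x$ and everything before it in $\pi_1$ lie in $V_{2d-1}$.

By Definition 5.3, the second alternative holds whenever $d\ge 1$ and $x\in V_{2d}$.

The tail of a safe edge also lies in $V_1$. When $d=0$, this is because $x$ comes before $y$ in every $\pi_i$, and $y$ belongs to the initial segment $\sigma_i$. Both runs therefore scan every safe edge.

**Lemma 5.6.** *The two runs make the same decision on every safe edge.*

*Proof.* Suppose not. Let $(x,y)$ be the first safe edge, in scanning order, on which they differ, and let $d$ be its dissent. By Lemma 4.2(a), $d\ge1$. One run rejects $(x,y)$ because of a path $P$ of previously accepted edges from $y$ to $x$.

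We check that every edge $(u,v)$ of $P$ is safe, working backward from $x$. The head $v$ lies in $V_1$, because it is either $x$ or the tail of an edge already shown to be safe. Let $d'=d(u,v)$. Since $(u,v)$ is scanned before $(x,y)$, there are three cases.

- If $d'=0$, there is nothing more to check.
- If $d'=d$, the tiebreaking rule puts $u$ no later than $x$ in $\pi_1$. So $u$ and everything before it in $\pi_1$ lie in $V_{2d-1}$.
- If $0<d'<d$, note that the rejecting run ranks $u$ before $x$, and that $x\in V_{2d-1}$. By (∗), $u\in V_{2d-2}\subseteq V_{2d'}$.

Thus the edges of $P$ are safe and are scanned before $(x,y)$. By the choice of $(x,y)$, both runs accept them. Both runs then reject $(x,y)$, a contradiction. ∎

### 5.3 The Algorithm

> **Algorithm 1: Truncated Ranked Pairs**
>
> **Input:** a profile $\sigma$.
>
> 1. Compute $V_1(\sigma),\dots,V_{m+1}(\sigma)$.
> 2. Compute $\mathrm{RP}(\sigma|V_1(\sigma))$.
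>
> **Output:** $\mathcal A(\sigma)$, the shortest initial segment of this ordering that contains $V_{m+1}(\sigma)$.

Both steps take polynomial time. If $\sigma$ is complete, then every $V_j(\sigma)$ contains all of its transactions, and the output is $\mathrm{RP}(\sigma)$.

**Theorem 5.7.** *For every completion $\pi$ of $\sigma$, the output $\mathcal A(\sigma)$ is the shortest initial segment of $\mathrm{RP}(\pi)$ that contains $V_{m+1}(\sigma)$.*

*Proof.* It suffices to show that, for each $x\in V_{m+1}$, the two runs produce the same initial segment ending at $x$.

Let $z_1,\dots,z_r=x$ be this segment in one of the runs. By (∗), it lies in $V_m\subseteq V_1$. This run accepts each edge $(z_i,z_{i+1})$, and by Lemma 4.2(c) the dissent $d$ of that edge satisfies $2d\le m$. Either $d=0$ or $z_i\in V_m\subseteq V_{2d}$, so the edge is safe. By Lemma 5.6, the other run accepts it too.

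The other run therefore ranks $z_1,\dots,z_{r-1}$ before $x$, in the same order. The same argument with the runs exchanged shows that it ranks nothing else before $x$. ∎

**Corollary 5.8.** *Algorithm 1 is monotonic.*

*Proof.* Let $\sigma'$ extend $\sigma$. A completion $\pi$ of $\sigma'$ is also a completion of $\sigma$. By Theorem 5.7, $\mathcal A(\sigma)$ and $\mathcal A(\sigma')$ are the shortest initial segments of $\mathrm{RP}(\pi)$ that contain $V_{m+1}(\sigma)$ and $V_{m+1}(\sigma')$, respectively. The first set is contained in the second by Observation 5.4. ∎

This proves parts 1 and 2 of Theorem 1.1. Part 3 is Theorem 4.3 with $S=V_1(\sigma)$. Fairness also holds for the infinite log produced by an unending execution, since any two of its transactions lie in some finite output.

## 6 Liveness and Efficiency

### 6.1 Incremental Computation

Algorithm 1 needs no memory of earlier invocations, but memory can save work, as it does in [7, §6.1]. By Corollary 5.8, the previous output is an initial segment of the ordering in step 2. By Lemma A.1, the rest of that ordering can be found by running Ranked Pairs only on the members of $V_1$ that have not yet been output.

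Step 1 is also incremental. The set $V_{j+1}$ is the intersection, over all replicas $i$, of the longest initial segment of $\sigma_i$ contained in $V_j$. These $nm$ segments only grow, so each can be maintained with a pointer that passes each transaction once.

### 6.2 Liveness

The output contains $V_{m+1}$ by construction, so we only need to see when a transaction enters this set.

**Theorem 6.1.** *Algorithm 1 is asymptotically live.*

*Proof.* We show by induction on $j$ that each transaction $x$ lies in $V_j(\sigma^N)$ for all large $N$. For $j=1$, this holds because $x$ has a finite position in each of the $n$ sequences. For the same reason, $x$ has only finitely many predecessors in these sequences. By induction, they and $x$ all lie in $V_j(\sigma^N)$ for large $N$, and then $x\in V_{j+1}(\sigma^N)$. ∎

Under the network assumption of [7], the same induction gives a time bound. We say that a transaction is output at a given time if it belongs to $\mathcal A(\sigma)$ for the profile $\sigma$ at that time.

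**Assumption 6.2 (Bounded Delay).** A transaction sent at time $t$ appears in no vote before time $t$, and appears in every vote by time $t+\Delta$.

**Theorem 6.3.** *Under Assumption 6.2, Algorithm 1 outputs a transaction sent at time $t$ by time $t+(m+1)\Delta$.*

*Proof.* We show by induction on $j$ that any transaction $x$, sent at any time $t$, lies in $V_j$ from time $t+j\Delta$ onward. The case $j=1$ is the assumption. Every predecessor of $x$ is in some vote by time $t+\Delta$, so it was sent by then. By induction, $x$ and all of its predecessors lie in $V_j$ from time $t+\Delta+j\Delta$ onward. From that time onward, $x\in V_{j+1}$. ∎

Since $m=n$, this completes the proof of Theorem 1.1.

### 6.3 Trading Fairness for Delay

Fix an integer $k\ge1$. The *rounded algorithm* is Algorithm 1 with $m=k+1$ and with the dissent $d$ replaced by
$$d_k(x,y)=\left\lceil \frac{k\,d(x,y)}{n}\right\rceil .$$

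This rounds each weight down to a multiple of $\frac1k$, whereas [7, §6.3] rounds to the nearest multiple. Rounding down reserves weight $1$ for unanimous edges, as (D) requires, and it gives the same bounds.

**Corollary 6.4.** *The rounded algorithm is monotonic and asymptotically live, and Theorem 5.7 holds for it with Ranked Pairs defined by $d_k$. With $f$ faulty replicas, its output is $(\gamma,\frac fn+\frac1{2k})$-minimal-batch-order-fair for every $\gamma$. Under Assumption 6.2, its delay is at most $(k+2)\Delta$.*

*Proof.* We have $d_k(x,y)=0$ exactly when $d(x,y)=0$. With $a=k\,d(x,y)/n$, we also have
$$d_k(x,y)+d_k(y,x)=\lceil a\rceil+\lceil k-a\rceil\le k+1.$$
So (D) holds, and Lemma 4.2, §5 and §6.2 apply as written.

For fairness, suppose that $(u,v)$ is scanned before $(x,y)$. Then $d_k(u,v)\le d_k(x,y)$, which implies $d(u,v)<d(x,y)+\frac nk$. Each edge of the path in the proof of Theorem 4.3 therefore agrees with at least
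$$\gamma n-2f-\frac nk=\Big(\gamma-2\Big(\frac fn+\frac1{2k}\Big)\Big)n$$
honest votes. ∎

## 7 Related Work

### 7.1 Order-Fairness

The closest work is that of Ramseyer and Goel [7]. The model, the definitions of fairness and liveness, the guarantees in Theorem 1.1 and the idea of rounding are theirs. So are several ingredients that we reprove. Theorem 4.3 is their fairness argument, and parts (a) and (b) of Lemma 4.2 correspond to their Observation 5.4 and Lemma 5.6. The principle that the number of weight classes controls the delay comes from their Lemmas 6.3 and 6.4. They also remark that their example of a bad tiebreaking rule needs an order on tied edges that does not embed in $\omega$. We know of no other proof of their theorem.

What is new here is that a fixed rule achieves their bounds, together with the stopping test given by the sets $V_j$ and its proof through Lemma 5.6. The two algorithms break ties differently, so they need not produce the same log. We match the worst-case delay bounds of [7] and do not compare the delays on individual inputs.

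Batch-order-fairness originates with Kelkar et al. [3] and was developed further in [1, 2, 4]. Vafadar and Khabbazian [9] apply Ranked Pairs inside individual batches. Li and Pournaras [5] survey the area.

### 7.2 Social Choice and Local Algorithms

Ranked Pairs is due to Tideman [8]. The idea of using one voter's ranking to order tied pairs goes back to Zavist and Tideman [10], whose aim was independence of clones. Determining a greedy decision from the few earlier decisions that it depends on is a standard technique in local algorithms, as in the work of Nguyen and Onak [6].

## 8 Conclusion

When ties are broken by one replica's vote, ordinary Ranked Pairs needs only a stopping test to become a streaming algorithm. Dependencies between edges of equal dissent need no further lookahead. Each lower level of dissent needs two more of the sets $V_j$, and only dissents up to $n/2$ are needed to fix the ordering. This accounts for the delay of $(n+1)\Delta$ under Assumption 6.2.

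The guarantees hold even if the designated replica is faulty, but that replica does influence how ties are resolved. It would be interesting to find an equally short argument for a stateless rule that treats all replicas alike and has the same delay.

## Appendix A: Restricting Ranked Pairs to an Interval

The following known property is used only for the implementation remark in §6.1. The case of an initial segment appears in [7, Appendix E].

**Lemma A.1.** *Let $\pi$ be a complete profile, and let $B$ be a set of transactions that are consecutive in $\mathrm{RP}(\pi)$. Then $\mathrm{RP}(\pi|B)$ is the restriction of $\mathrm{RP}(\pi)$ to $B$.*

*Proof.* Suppose that the runs on $\pi$ and $\pi|B$ differ on some edge within $B$, and let $(x,y)$ be the first such edge. One run rejects it because of a path of previously accepted edges from $y$ to $x$. This path lies in $B$. For the run on $\pi|B$ this is immediate, and for the run on $\pi$ it holds because the path points forward in $\mathrm{RP}(\pi)$ between two members of $B$. By the choice of $(x,y)$, both runs accept the edges of the path. Both then reject $(x,y)$, a contradiction. ∎
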